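# The Trade-off between Random Masks and Tests in Constrained Group Testing at Fixed Intersection Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the mask-based group testing model of Quint, Scott, Vinodchandran and Worley, each test is a union of intersections of at most $s$ given masks. Their guarantee for finding $k$ reactive compounds among $n$ uses at least $(k/s)\ln n$ Bernoulli masks. For fixed $s\ge2$ and large $k$, we determine how far this number can be lowered, up to a factor $O(\ln^3k)$. Let $\ln k\le L\le k$ and $\ln n\ge e^{CL}$, where $C$ depends only on $s$. With a budget of $e^{CL}\ln n$ tests and the best mask density, the answer is
$$k^{2/s}\,L^{-\frac{s-2}{s(s-1)}}\,\ln n .$$
Thus the exponent of $k$ falls from $2/s$ to $1/(s-1)$ as the budget grows, and no further tests lower it. For arbitrary designed masks and $n\ge k^C$ we prove weaker lower bounds. One of them is $\Omega((k^2/\ln k)^{1/(2s-1)}\ln n)$, for any number of tests.

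## 1 Introduction

We ask how many fractionation processes are needed to identify the reactive compounds in a solution. There are $n$ compounds, at most $k$ of which are reactive. A test on a sub-solution is positive exactly when it contains a reactive compound. All tests are chosen in advance and must succeed for every reactive set.

**The Model.** Quint et al. [15] represent a fractionation process by a *mask*, the set of compounds that it retains. Given $\ell$ masks, a *term* is an intersection of between $1$ and $s=s_\cap$ of them. A test is a union of at most $s_\cup$ terms. The goal is to find $m$ tests that form a *$k$-union-free matrix* ($k$-UFM, see Definition 1), the standard condition for exact recovery.

**Motivation.** Theorem 4.1 of [15] concerns masks with independent Bernoulli($p_M$) entries and gives $m=O(k^2\log n)$. It requires each entry of the test matrix to be 1 with probability below $1/k$. That probability is at least $p_M/s$, so $p_M<s/k$. The theorem also requires $\ell\ge(\ln n)/p_M$. Hence it uses at least $(k/s)\ln n$ masks. Every mask is a separate chemical procedure, so we want to know how small $\ell$ can be and what a small $\ell$ costs in tests.

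**Our Results.** Throughout, $s\ge2$ is fixed and $k$ is sufficiently large in terms of $s$. The positive constants $c,C,C',C_1,C_2$ depend only on $s$. For $\ln k\le L\le k$, put
$$\Phi=\Phi(k,L)=k^{2/s}L^{-\frac{s-2}{s(s-1)}}.$$

1. *Sufficiency (Theorem 4.1).* Suppose $\ln n\ge e^{CL}$. From $O(\Phi\ln k\ln n)$ Bernoulli masks of a suitable density, the algorithm of [15] builds a $k$-UFM with $s_\cup e^{CL}\ln n$ tests, with high probability.

2. *Necessity (Theorem 4.2).* Suppose $n\ge k^C$. With high probability, $c\,\Phi\ln n/\ln^2k$ Bernoulli masks admit no $k$-UFM with $e^L\ln n$ tests. This holds for all densities, all $s_\cup$ and all ways of choosing tests. For $L=k$ it holds for any number of tests. It also covers upper-threshold masks on independent attributes.

3. *Designed masks (Theorem 4.3).* Suppose $n\ge k^C$. Every mask family that admits a $k$-UFM has $\Omega((k^2/\ln k)^{1/(2s-1)}\ln n)$ masks. With at most $e^L\ln n$ tests, it also has $\Omega((k/L)^{2/s}\ln n/\ln k)$ masks.

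For $L=k^\lambda$ with $0<\lambda\le1$, the first two results give the exponent
$$(1-\lambda)\frac2s+\lambda\frac1{s-1}.$$
For example, take $s=3$ and $n$ sufficiently large. The required number of Bernoulli masks is $k^{2/3+o(1)}\ln n$ with $k^C\ln n$ tests, and $k^{1/2+o(1)}\ln n$ with unlimited tests.

The third result shows that no mask design reaches an exponent below $2/s$ unless $m/\ln n$ is exponential in a power of $k$. It does not determine the best exponent for designed masks with unlimited tests. That exponent lies between $1/(s-\frac12)$ and $1/(s-1)$.

Section 2 reviews earlier work, and Section 3 recalls the algorithms. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Background and Related Work

Union-free matrices, also called disjunct matrices or cover-free families, go back to Kautz and Singleton [12]. Without constraints, $O(k^2\log n)$ rows suffice. For large $n$, D'yachkov and Rykov [8] showed that $\Omega(k^2\log n/\log k)$ are necessary. We use Füredi's form [10] of this bound. Theorem 4.3(a) extends it from depth 1 to depth $s$.

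Other constrained models restrict tests to paths in a graph [7], to small pools [11], or to axis-parallel boxes [3]. Those works bound the number of tests. We know of no published bound on the number of masks at fixed depth that improves on [15].

Our problem is close to the study of $s$-wise intersecting families. Fix a compound $x$ and a set $Y$ of $k$ others. No term separates $x$ from $Y$ exactly when the masks retaining $x$ are $s$-wise intersecting on $Y$. A construction of Riordan, reported by Ellis and Narayanan [9], gives symmetric $s$-wise intersecting families on $k$ points with density $\exp(-O(k^{(s-2)/(s-1)}))$. The covering in Theorem 4.2 is modelled on it. The upper bounds for symmetric or regular families in [4, 5, 9] do not reach this exponent. Our Lemma 4.3 reaches it in a different setting, with small bias and an entropy condition in place of symmetry. It also counts the non-intersecting tuples.

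We borrow several techniques. Testing an intersection property on coupled random sets with empty intersection is a known device; see, for example, [6]. Hypercontractivity for correlated variables and its tensorization go back to Ahlswede and Gács [1]. Lemma 4.2 uses Marton's sequential coupling [13]. Lemma 4.4 uses the pinning argument of Montanari [14] and Raghavendra and Tan [16]. Theorem 4.3(b) uses the entrywise powering in Alon's rank bound [2].

## 3 Generation and Recovery Algorithms

We use the two algorithms of [15] unchanged.

**Algorithm 1 (generation).** Produce $m$ tests independently. For each, choose $u$ uniformly from $\{1,\dots,s_\cup\}$ and take the union of $u$ independent terms. For each term, choose $j$ uniformly from $\{1,\dots,s\}$ and intersect $j$ masks drawn uniformly with replacement.

**Algorithm 2 (recovery).** Report the compounds that lie in no negative test.

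Algorithm 2 is correct whenever the tests form a $k$-UFM [15, Theorem 4.2]. What we change is the density of the masks. Set
$$\rho=(L/k)^{1/s},\qquad q=\frac1{48s^2\ln k},\qquad p_M=\rho q. \tag{3.1}$$
Note that
$$\Phi^{s-1}=k\rho^{-(s-2)},\qquad k^{1/(s-1)}\le\Phi\le k. \tag{3.2}$$

## 4 Theoretical Analysis

Let $M_x\subseteq[\ell]$ be the set of masks that retain compound $x$. We identify a term with its set $S$ of masks, so it retains $x$ exactly when $S\subseteq M_x$.

**Definition 1.** A test matrix on $n>k$ compounds is a *$k$-UFM* if, for every compound $x$ and every set $Y$ of at most $k$ other compounds, some test retains $x$ and no member of $Y$.

If this fails, then $Y$ and $Y\cup\{x\}$ produce the same outcomes. Our lower bounds therefore apply to every recovery algorithm that handles all sets of size at most $k+1$.

### 4.1 Few Bernoulli Masks Suffice

For sets $W$ and $T$, write $W_T=W\cap T$. Let $\mu_q$ be the law of a set containing each element independently with probability $q$, with the ground set clear from context.

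We write $D(Z\|\mu)$ for the relative entropy of the law of $Z$ with respect to $\mu$. We write $D(Z\|\mu\mid G)$ for the same quantity for the conditional law given $G$, averaged over $G$. Let $d(u\|v)$ be the binary relative entropy. Its second derivative in $u$ is at least $1/u$, so
$$d(u\|v)\ge\frac{(u-v)^2}{2\max\{u,v\}},\qquad\text{and hence}\qquad u-2v\le2d(u\|v). \tag{4.1}$$

**Definition 2.** Let $\alpha=1-1/\ln k$. A tuple $(Z_1,\dots,Z_s)$ of finitely valued random variables is *hypercontractive* if, for all nonnegative functions $f_r$,
$$\mathbb E\prod_r f_r(Z_r)\le\prod_r\big(\mathbb E f_r(Z_r)^{1/\alpha}\big)^\alpha .$$

Independent tuples are hypercontractive. Applying a function to each entry preserves the property. We need two further facts.

*Composition.* Let $(Z_r)_r$ be hypercontractive. Suppose that, given any value of $(Z_r)_r$, the tuple $(Z'_r)_r$ is hypercontractive and the conditional law of $Z'_r$ depends only on $Z_r$. Then $((Z_r,Z'_r))_r$ is hypercontractive. To see this, apply the conditional inequality, and then apply the inequality for $(Z_r)_r$ to the functions $\mathbb E[f_r^{1/\alpha}\mid Z_r]^\alpha$.

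*Events.* Let $(Z_r)_r$ be hypercontractive. If $E_r$ is determined by $Z_r$ and $\Pr(E_r)\le u_r$, where $u_r\ge k^{-2}$, then
$$\Pr\Big(\bigcap_rE_r\Big)\le\prod_ru_r^\alpha\le e^{2s}\prod_ru_r. \tag{4.2}$$

**Lemma 4.1.** *For every finite set $J$ there is a hypercontractive tuple $(X_1,\dots,X_s)$ of pairwise disjoint subsets of $J$, each with law $\mu_{2q}$.*

**Proof.** Let $\beta=2q$. Independently for each element, place it in $X_r$ alone with probability $\beta$ for each $r$, and otherwise in no set. By composition we may assume $|J|=1$ and regard each $X_r$ as a bit.

Normalize $\mathbb Ef_r=1$ and put $t_r=1-f_r(0)$. Then $-2\beta\le t_r\le1$ and $\beta(f_r(1)-f_r(0))=t_r$. Therefore
$$\mathbb E\prod_r f_r(X_r)=F(t):=\prod_r(1-t_r)+\sum_rt_r\prod_{j\ne r}(1-t_j).$$
If all $t_r\ge0$, then $F(t)$ is the probability that at most one of $s$ independent events occurs, so $F(t)\le1$.

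In general, let $\theta=\max_r|t_r|$ and move the negative coordinates to zero one at a time. Along the way,
$$|\partial_rF|=\Big|\sum_{j\ne r}t_j\prod_{i\ne r,j}(1-t_i)\Big|\le s\theta(1+2\beta)^s\le2s\theta .$$
Hence
$$F(t)\le1+2s^2\theta\min\{\theta,2\beta\}\le1+\frac{6s^2\beta\theta^2}{\beta+\theta}.$$

Jensen's inequality under the measure weighted by $f_r$ gives
$$(\mathbb Ef_r^{1/\alpha})^\alpha\ge\exp\big((1-\alpha)\mathbb E[f_r\ln f_r]\big)\ge1.$$
For an index with $|t_r|=\theta$, inequality (4.1) gives
$$\mathbb E[f_r\ln f_r]=d\big(\beta+t_r(1-\beta)\,\big\|\,\beta\big)\ge\frac{\theta^2}{4(\beta+\theta)}.$$
Since $(1-\alpha)/4=6s^2\beta$, the required inequality follows. ∎

The next lemma fits a set of small relative entropy almost inside an independent random set.

**Lemma 4.2.** *Let $G$ be finitely valued, and let $W$ be a random subset of $J$ with $D(W_T\|\mu_q\mid G)\le\epsilon|T|$ for all $T\subseteq J$. Then $(G,W)$ extends to a triple $(G,W,X)$ in which $X\sim\mu_{2q}$ is independent of $G$ and*
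$$\Pr(a\in W\setminus X)\le2\epsilon\quad\text{for every }a\in J.$$

**Proof.** The extensions in which $X\sim\mu_{2q}$ is independent of $G$ form a polytope. By the minimax theorem, it suffices to show that for any weights $\omega_a\ge0$, some extension satisfies
$$\sum_a\omega_a\Pr(a\in W\setminus X)\le2\epsilon\sum_a\omega_a .$$

Order $J$ by nonincreasing weight. Draw $G$ and independent uniform variables $\xi_a\in[0,1]$. Put $a$ in $X$ if $\xi_a\le2q$. Put $a$ in $W$ if $\xi_a\le\pi_a$, where $\pi_a$ is the conditional probability of $a\in W$ given $G$ and the earlier coordinates of $W$. This is a valid extension.

Let $d_a=\mathbb E\,d(\pi_a\|q)$. By (4.1),
$$\Pr(a\in W\setminus X)=\mathbb E(\pi_a-2q)_+\le2d_a.$$
By the chain rule, the first $j$ of the $d_a$ sum to at most $\epsilon j$, for every $j$. Summation by parts gives $\sum_a\omega_ad_a\le\epsilon\sum_a\omega_a$. ∎

We now come to the main lemma. From here on let
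$$\epsilon_0=\frac1{16se^{2s}},\qquad\epsilon=\epsilon_0(k\rho)^{-1/(s-1)}=\frac{\epsilon_0}{\rho\Phi}.$$
Since $k\rho^s=L\ge1$, we have $\epsilon\le\rho$. Also $\epsilon\ge k^{-2}$.

**Lemma 4.3.** *Let $(B,W)$ be a random pair of subsets of $[k]$ with law $\tau$, and suppose*
$$D\big((B_T,W_T)\,\big\|\,\mu_\rho\times\mu_q\big)\le\epsilon|T|\quad\text{for all }T\subseteq[k]. \tag{4.3}$$
*Then $s$ independent copies $(B_r,W_r)$ satisfy $\bigcap_r(B_r\cap W_r)=\emptyset$ with probability at least $e^{-C_1L}$.*

**Proof.** We build a coupling of $s$ copies whose intersection is empty with probability at least $1/2$. We then show that its relative entropy from the independent coupling is $O(L)$.

*Step 1: levels.* For nonempty $U\subseteq[k]$ and $T\subseteq U$, let $g(T)=D(W_T\|\mu_q\mid B_U)$. Then $g(\emptyset)=0$, and (4.3) and the chain rule give $g(U)\le\epsilon|U|$. So $g(T)-\epsilon|T|$ has a maximizer $U'\subsetneq U$. For $T\subseteq U\setminus U'$,
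$$D(W_T\|\mu_q\mid B_U,W_{U'})=g(U'\cup T)-g(U')\le\epsilon|T|.$$

Starting from $[k]$ and repeating, we obtain a chain $\emptyset=U_0\subsetneq\dots\subsetneq U_h=[k]$. Put $J_j=U_j\setminus U_{j-1}$. For each $j$, Lemma 4.2 applies to $W_{J_j}$ with $G=(B_{U_j},W_{U_{j-1}})$. Fix the extension that it provides.

*Step 2: the coupling.* Suppose the $s$ copies have been built on $U_{j-1}$, that each has the correct law, and that they form a hypercontractive tuple. We extend them to $J=J_j$ as follows.

(a) Independently for each $r$, draw $B_r\cap J$ from its conditional law under $\tau$, given copy $r$ on $U_{j-1}$. This determines the value $G_r$ of $G$ for copy $r$. Put $T_j=J\cap\bigcap_rB_r$.

(b) Draw fresh sets $X_1,\dots,X_s\subseteq J$ from Lemma 4.1. Independently for each $r$, draw a provisional set $\widetilde W_r$ from the law of $W_J$ given $(G,X)=(G_r,X_r)$ in the fixed extension.

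(c) Set $W_r\cap T_j=\widetilde W_r\cap T_j$. Independently for each $r$, draw the rest of $W_r\cap J$ from its conditional law under $\tau$, given $G_r$ and these coordinates.

After (a), the tuple $\mathbf G=(G_r)_r$ is hypercontractive by composition. Now condition on $\mathbf G$, so that $T_j$ is a fixed set.

In the extension, $X$ is independent of $G$. Hence $\widetilde W_r$ has the law of $W_J$ given $G=G_r$. Step (c) preserves this law, so every copy has the correct law on $U_j$.

Still given $\mathbf G$, the tuple $((X_r,\widetilde W_r,W_r\cap J))_r$ arises from $(X_r)_r$ by independent random operations on each entry. It is therefore hypercontractive, and so are $((X_r,\widetilde W_r))_r$ and $(W_r\cap J)_r$. In each of these last two tuples, the conditional law of entry $r$ depends only on $G_r$. By composition, both
$$((G_r,X_r,\widetilde W_r))_r\qquad\text{and}\qquad((G_r,W_r\cap J))_r$$
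are hypercontractive without conditioning. The second tuple continues the induction. Let $\Gamma$ be the final joint law of the $s$ copies.

*Step 3: the intersection is often empty.* By (4.1) and (4.3), $\Pr(a\in B)\le2\rho+2\epsilon\le4\rho$ for every $a$.

Suppose $a\in J_j$ lies in every $B_r\cap W_r$. Then $a\in T_j$, so $a$ lies in every $\widetilde W_r$. It lies in at most one $X_r$. Thus there is an index $r_0$ such that $a\in B_{r_0}$ and $a\in\widetilde W_r\setminus X_r$ for all $r\ne r_0$. Apply (4.2) to the first tuple above and sum over $a$ and $r_0$. The intersection is nonempty with probability at most
$$ks\,e^{2s}\cdot4\rho\,(2\epsilon)^{s-1}=4se^{2s}(2\epsilon_0)^{s-1}\le\tfrac12 .$$

*Step 4: comparison with independent copies.* Expand $D(\Gamma\|\tau^{\otimes s})$ by the chain rule, in the order of construction. The draws in (a) and the fresh draws in (c) have the same conditional laws under both measures. They contribute zero.

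Given $\mathbf G$, the coordinates in $T_j$ contribute the relative entropy of a joint law from the product of its $s$ marginals. This is at most the sum of the marginal entropies, hence at most $s|T_j|$. By (4.2),
$$D(\Gamma\|\tau^{\otimes s})\le s\,\mathbb E_\Gamma\Big|\bigcap_rB_r\Big|\le sk\,e^{2s}(4\rho)^s=s(4e^2)^sL.$$

Let $u\ge1/2$ and $v$ be the probabilities of an empty intersection under $\Gamma$ and $\tau^{\otimes s}$. Data processing gives
$$D(\Gamma\|\tau^{\otimes s})\ge d(u\|v)\ge\tfrac12\ln(1/v)-\ln2 .$$
The lemma follows. ∎

To apply this to masks, we use the fact that selecting a column of a random matrix supplies at most $\ln n$ units of information.

**Lemma 4.4.** *Let $\ln n\ge e^{CL}$ with $C$ sufficiently large, let $w\ge10\epsilon^{-1}\ln n$, and let $\eta=2^{-s-1}e^{-C_1L}$. Consider a $w\times(n-1)$ matrix with independent Bernoulli($\rho q$) entries. Call an ordered $k$-tuple of distinct columns* bad *if fewer than $\eta w^s$ ordered $s$-tuples of rows have a bitwise AND that vanishes on those columns. A bad tuple exists with probability at most $n^{-2}$.*

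**Proof.** Write the matrix as the entrywise AND of independent Bernoulli($\rho$) and Bernoulli($q$) matrices. Suppose a bad tuple exists with probability greater than $n^{-2}$. Condition on this event and choose a bad tuple uniformly.

Let $Z_i$ be the pair of subsets of $[k]$ given by row $i$ of the two matrices on the chosen columns. Badness is invariant under row permutations, so $Z_1,\dots,Z_w$ are exchangeable. For $T\subseteq[k]$, there are at most $n^{|T|}$ choices for the columns indexed by $T$. So the restriction of $(Z_i)_i$ to $T$ has density at most $n^{|T|+2}$ with respect to $(\mu_\rho\times\mu_q)^{\otimes w}$.

Put $N=\lfloor\ln n/(2sk)\rfloor$, so that $Ns\le w/4$. The entropies $h_t=H(Z_{t+1}\mid Z_1,\dots,Z_t)$ are nonincreasing and lie in $[0,2k]$. Hence some $t\in\{0,s,\dots,(N-1)s\}$ has $h_t-h_{t+s}\le2k/N$.

Let $V=(Z_1,\dots,Z_t)$, and let $\tau_v$ be the law of $Z_{t+1}$ given $V=v$. Let $\Delta(v)$ be the relative entropy of $(Z_{t+1},\dots,Z_{t+s})$ given $V=v$ with respect to $\tau_v^{\otimes s}$. Then
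$$\mathbb E\Delta(V)=\sum_{r=0}^{s-1}(h_t-h_{t+r})\le\frac{2sk}N .$$
The variable $V$ takes at most $4^{kt}\le n$ values. Those with probability below $n^{-2}$ have total mass at most $1/n$. By Markov's inequality we can fix $v$ with $\Pr(V=v)\ge n^{-2}$ and $\Delta(v)\le4sk/N$.

Given $V=v$, the last $w-t$ rows restricted to $T$ have density at most $n^{|T|+4}$. Relative entropy with respect to a product measure is superadditive. So for nonempty $T$, a single row restricted to $T$ has relative entropy at most
$$\frac{(|T|+4)\ln n}{w-t}\le\frac{10|T|\ln n}{w}\le\epsilon|T|.$$
Thus $\tau_v$ satisfies (4.3).

By Lemma 4.3 and Pinsker's inequality, given $V=v$, the AND of rows $t+1,\dots,t+s$ vanishes on the chosen columns with probability at least
$$e^{-C_1L}-\sqrt{2sk/N}\ge\tfrac12e^{-C_1L}.$$
Here we used $\ln n\ge e^{CL}$ and $e^L\ge k$.

By exchangeability, this probability is the expected fraction of vanishing tuples among the ordered $s$-tuples of distinct rows after row $t$. There are at least $(w/2)^s$ such tuples, and the chosen columns are bad. So the fraction is always less than $2^s\eta=\frac12e^{-C_1L}$, a contradiction. ∎

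**Theorem 4.1.** *For each $s\ge2$ there is a constant $C$ with the following property. Let $k\ge C$, $\ln k\le L\le k$ and $s_\cup\ge1$. Draw $\ell$ masks with independent Bernoulli($p_M$) entries, with $p_M$ as in (3.1). Algorithm 1 outputs a $k$-UFM with probability at least $1-3/n$, provided that*

- $\ln n\ge e^{CL}$,
- $\ell\ge C\,\Phi\ln k\ln n$,
- $m\ge s_\cup e^{CL}\ln n$.

At $L=k$, this gives $O(k^{1/(s-1)}\ln k\ln n)$ masks, each of density $\Theta(1/\ln k)$.

**Proof.** We have $1/(p_M\epsilon)=48s^2\epsilon_0^{-1}\Phi\ln k$. For large $C$, therefore, $p_M\ell\ge20\epsilon^{-1}\ln n$.

Fix a compound $x$. By Chernoff's bound, $|M_x|\ge p_M\ell/2$ except with probability $n^{-2}$. Condition on such an $M_x$, and apply Lemma 4.4 to the rows in $M_x$ and the other $n-1$ columns. Now take a union bound over $x$. With probability at least $1-2/n$, for every $x$ and every $k$-set $Y\not\ni x$, at least $\eta(p_M\ell/2)^s$ ordered $s$-tuples of masks have an intersection that contains $x$ and misses $Y$.

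Fix masks with this property. A test of Algorithm 1 consists of one term with $s$ draws with probability $1/(ss_\cup)$. So it separates a given $x$ from a given $Y$ with probability at least
$$\frac{\eta(p_M/2)^s}{ss_\cup}\ge\frac{e^{-C_2L}}{s_\cup},$$
because $p_M\ge1/k\ge e^{-L}$. There are at most $n^{k+1}$ pairs $(x,Y)$. Hence $s_\cup(k+2)e^{C_2L}\ln n$ tests separate all of them, except with probability $1/n$. This number is at most $s_\cup e^{CL}\ln n$ for large $C$. ∎

### 4.2 A Matching Lower Bound for Random Masks

Say that a set of compounds *covers* a term if the term retains one of them. For each test that retains $x$, choose one of its terms that retains $x$. Let $\mathcal S_x$ be the set of chosen terms, so $|\mathcal S_x|\le m$. All our lower bounds use the following observation.

> (∗) If at most $k$ compounds other than $x$ cover every term in $\mathcal S_x$, then the tests do not form a $k$-UFM.

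We allow more general random masks here. Suppose the sets $M_x$ are independent and identically distributed. Put $p_S=\Pr(S\subseteq M_x)$, and call $p_i=p_{\{i\}}$ the *density* of mask $i$. We assume
$$p_{S\cup\{i\}}\ge p_Sp_i\quad\text{for all }S\text{ and }i. \tag{4.4}$$
This holds for Bernoulli masks, even with a different density for each mask. It also holds when each compound has independent real attributes and each mask retains the compounds above a fixed threshold in one attribute. The latter is an analogue, with independent compounds, of the permutation-based masks of [15].

**Theorem 4.2.** *For each $s\ge2$ there are $c,C>0$ with the following property. Let $k\ge C$, $n\ge k^C$ and $\ln k\le L\le k$. Suppose the sets $M_x$ are i.i.d. and satisfy (4.4), and*
$$\ell\le\frac{c\,\Phi\ln n}{(\ln k)^{s/(s-1)}}.$$
*Then, with probability at least $1-1/n$, no family of at most $e^L\ln n$ tests is a $k$-UFM, whatever $s_\cup$ is. If $L=k$, the same holds with no bound on the number of tests.*

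Replacing $L$ by $\min\{k,CL\}$ changes $\Phi$ by only a constant factor. So at a common test budget, Theorem 4.1 with $s_\cup=1$ and Theorem 4.2 agree up to a factor $O(\ln^3k)$.

**Proof.** Put
$$b=\Big\lfloor\frac{\ln n}{2(s+1)\ln k}\Big\rfloor,\qquad Q=\Big\lfloor\frac{\Phi}{2(1280\ln k)^{1/(s-1)}}\Big\rfloor .$$
For suitable constants, $b\ge1$, $2(s+1)\le Q\le k$ and $\ell\le Qb$.

*Two likely events.* The expectation of $\sum_{i\in M_x}1/p_i$ is at most $\ell$. So, except with probability $2^{-n}$, some compound $x$ satisfies
$$\sum_{i\in M_x}1/p_i\le2Qb. \tag{4.5}$$
By Chernoff's bound, except with probability $2^{\ell+1}e^{-\sqrt n/8}$, every $S\subseteq[\ell]$ with $p_S\ge n^{-1/2}$ lies in between $np_S/2$ and $2np_S$ of the sets $M_y$. As $\ell\le k\ln n$, the total failure probability is at most $1/n$. Assume both events and fix $x$.

For $S\subseteq M_x$, let $\mathcal N(S)=\{y\ne x:S\subseteq M_y\}$. If $1\le|S|\le(s+1)b$, then (4.4), (4.5) and the AM–GM inequality give
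$$1/p_S\le(2Qb/|S|)^{|S|}\le Q^{(s+1)b}\le\sqrt n .$$
The middle step uses that $(2Qb/j)^j$ increases for $j\le2Qb/e$. Hence $np_S/4\le|\mathcal N(S)|\le2np_S$, and this also holds for $S=\emptyset$. Consequently, for $U,S\subseteq M_x$ with $|U\cup S|\le(s+1)b$,
$$\mathcal N(U)\ne\emptyset,\qquad\frac{|\mathcal N(U\cup S)|}{|\mathcal N(U)|}\ge\frac18\prod_{i\in S}p_i. \tag{4.6}$$

*Blocks.* Sort $M_x$ by nondecreasing density. Cut it into consecutive blocks $I_0,I_1,\dots$ of size $b$, the last possibly smaller. For $u\ge1$, let $\pi_u$ be the least density in $I_u$. All $b$ masks of $I_{u-1}$ have density at most $\pi_u$, so (4.5) gives
$$\sum_{u\ge1}1/\pi_u\le2Q. \tag{4.7}$$

Now take any family of tests within the stated budget. Terms contained in $I_0$ are covered by any member of $\mathcal N(I_0)$. For every other $S\in\mathcal S_x$, list $S\setminus I_0$ as $i_1,\dots,i_s$, repeating a mask if necessary, with block indices $u_1\le\dots\le u_s$. Call $S$ *heavy* if $\pi_{u_1}\cdots\pi_{u_s}>32L/k$, and *light* otherwise.

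*Heavy terms.* By (4.6), a uniform member of $\mathcal N(I_0)$ covers a given heavy term with probability at least $4L/k$. Take $\lceil k/2\rceil$ independent samples. The expected number of uncovered heavy terms is at most
$$me^{-2L}\le(\ln n)/k\le b/s .$$
Fix samples that leave at most this many. The remaining heavy terms involve at most $b$ masks, so by (4.6) one more compound covers them all.

This is the only place where the bound on $m$ is used. When $L=k$, no term is heavy and that bound is not needed.

*Light terms.* Call $(u_1,\dots,u_{s-1})$ the *profile* of a light term. Fix a profile, and put
$$U=I_0\cup I_{u_1}\cup\dots\cup I_{u_{s-1}},\qquad \pi=\pi_{u_{s-1}}.$$
Each mask in a block of index at least $u_{s-1}$ retains at least a $\pi/8$ fraction of $\mathcal N(U)$. Take $\lceil8\pi^{-1}\ln Q\rceil$ independent samples from $\mathcal N(U)$. In expectation, at most $\ell/Q\le b$ of these masks retain no sample.

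Fix samples for which the set $E$ of such masks has size at most $b$, and add one member of $\mathcal N(U\cup E)$. We have now covered every light term with this profile, using at most $10\pi^{-1}\ln k$ compounds.

In a light term, the $s-2$ smallest factors satisfy
$$\pi_{u_1}\cdots\pi_{u_{s-2}}\le(32L/k)^{(s-2)/s}\le32\rho^{s-2}.$$
So the number of compounds used for all profiles is at most
$$320\rho^{s-2}\ln k\sum_{u_1,\dots,u_{s-1}\ge1}\ \prod_{r=1}^{s-1}\frac1{\pi_{u_r}}\le320\rho^{s-2}(2Q)^{s-1}\ln k\le\frac k4,$$
by (4.7), (3.2) and the choice of $Q$.

Altogether, at most $3k/4+2\le k$ compounds cover $\mathcal S_x$, and (∗) applies. ∎

Theorem 4.1 needs $n$ to be very large. The following consequence shows that this reflects the true dependence on $n$.

**Corollary 4.1.** *Let $k\ge C$ and $\ln n\ge k^C$, and put $\Phi^*=\Phi(k,\min\{k,\ln\ln n\})$. Let $\ell^*$ be the least number of Bernoulli masks, over all densities, that admit a $k$-UFM with probability at least $1/2$ when tests are unlimited. Then*
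$$c\,\Phi^*\ln n/\ln^2k\le\ell^*\le C'\,\Phi^*\ln k\ln n .$$

**Proof.** For the upper bound, use Theorem 4.1 with $L=\min\{k,C^{-1}\ln\ln n\}$.

For the lower bound, we may assume $\ell\le k\ln n\le\ln^2n$. If any $k$-UFM exists, then the terms themselves form one, and there are at most $\ell^s\le e^{2s\ln\ln n}$ terms. Apply Theorem 4.2 with $L=\min\{k,2s\ln\ln n\}$.

In both cases $\Phi(k,L)$ is within a constant factor of $\Phi^*$. ∎

### 4.3 Lower Bounds for Arbitrary Masks

A family of sets is *$t$-cover-free* if no member lies in the union of at most $t$ others. Füredi [10] proved that, for $t\ge2$, such a family on $\ell$ points has at most $t+\binom\ell j$ members, where $j=\lceil(\ell-t)/\binom{t+1}2\rceil$. We also use the estimate
$$\sum_{i\le j}\binom\ell i\le k^{2j}(1+k^{-2})^\ell\le k^{2j}e^{\ell/k^2}, \tag{4.8}$$
valid for every $j\ge0$.

**Theorem 4.3.** *For each $s\ge2$ there are $c,C>0$ with the following property. Let $k\ge C$ and $n\ge k^C$. Suppose a $k$-UFM with $m$ tests is built from $\ell$ arbitrary masks, with any $s_\cup$. Then:*

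*(a) $\ell\ge c\,(k^2/\ln k)^{1/(2s-1)}\ln n$.*

*(b) If $m\le e^L\ln n$ with $\ln k\le L\le k$, then $\ell\ge c\,(k/L)^{2/s}\ln n/\ln k$.*

**Proof.** (a) Let $Q=\lfloor(k^2/\ln k)^{1/(2s-1)}\rfloor$ and $t=\lfloor k/Q^{s-1}\rfloor$. Then $t^2\ge(Q\ln k)/4$ and $t\ge2$. Split $[\ell]$ into $Q$ blocks of size at most $\ell/Q+1$.

Consider the at most $Q^{s-1}$ sets $U$ that are unions of $s-1$ blocks. For each $U$, divide the compounds into classes according to $M_x\cap U$. Call $x$ *free for $U$* if $M_x$ is not contained in a union of at most $t$ sets $M_y$ with $y\ne x$ in its class.

Suppose $x$ is free for no $U$. Collect the witnesses over all $U$; there are at most $tQ^{s-1}\le k$ of them. Any term $S\subseteq M_x$ has all but at most one of its masks in some $U$. All witnesses for that $U$ are retained by those masks, and at least one is retained by the remaining mask. So the witnesses cover $\mathcal S_x$, contradicting (∗). Hence every compound is free for some $U$.

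The free members of one class have distinct sets $M_x$, and these form a $t$-cover-free family. In Füredi's bound we have $0\le j\le2\ell/t^2+1$. By (4.8), the class therefore has at most $2k^2e^{17\ell/Q}$ free members. Summing over sets $U$ and classes,
$$n\le k\cdot2^{(s-1)(\ell/Q+1)}\cdot2k^2e^{17\ell/Q}\le2^sk^3e^{(s+16)\ell/Q}.$$
Since $2^sk^3\le\sqrt n$, we get $\ell\ge Q\ln n/(2s+32)$.

(b) We may assume $\ell\le k\ln n$. Put $b=\lfloor\ln n/(4s\ln k)\rfloor\ge1$ and $\delta=4L/k$. Call $x$ *exceptional* if some set of at most $sb$ masks has intersection exactly $\{x\}$. By (4.8), at most $n^{1/2+1/k}\le n/2$ compounds are exceptional.

Let $x$ be nonexceptional. Suppose some distribution on the other compounds covers each term of $\mathcal S_x$ with probability at least $\delta$. Then some $\lceil k/2\rceil$ samples leave at most $me^{-2L}\le b$ terms uncovered. These terms involve at most $sb$ masks, so one further compound covers them. This contradicts (∗).

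By the minimax theorem, there is therefore a distribution $\nu_x$ on $\mathcal S_x$ such that
$$f_x(y):=\Pr_{S\sim\nu_x}(S\subseteq M_y)\le\delta\quad\text{for all }y\ne x .$$
Also $f_x(x)=1$.

Let $F=(f_x(y)^b)$ be the matrix indexed by the $n'\ge n/2$ nonexceptional compounds. Each row is a polynomial of degree at most $sb$ in the $\ell$ bits of $M_y$. The sets $M_y$ are distinct, so $\ell\ge\log_2n\ge sb$. Hence
$$\operatorname{rank}F\le\sum_{i\le sb}\binom\ell i\le\Big(\frac{e\ell}{sb}\Big)^{sb}.$$
On the other hand, $\delta^{-2b}\le k^{2b}\le n'$, so
$$\operatorname{rank}F\ge\frac{(\operatorname{tr}F)^2}{\sum_{x,y}F_{xy}^2}\ge\frac{n'}{1+n'\delta^{2b}}\ge\tfrac12\delta^{-2b}.$$
Together these give $\ell\ge sb\,\delta^{-2/s}/(2e)$. ∎

## 5 Conclusions

For Bernoulli masks at fixed depth $s\ge2$, with $k$ large and $\ln n\ge e^{CL}$, we have found the number of masks needed for $e^{CL}\ln n$ tests up to a factor $O(\ln^3k)$. The generation algorithm of [15] attains it once the mask density is retuned.

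Depth also matters more than mask design. When tests are unlimited, $k$ is large and $n$ is large enough in terms of $k$, Bernoulli masks at depth $s+1$ need only $k^{1/s+o(1)}\ln n$ masks. By Theorem 4.3(a), this is fewer than any designed family needs at depth $s$.

These results are asymptotic and make no prediction at the sizes of the experiments in [15]. Three questions remain open.

1. Can designed masks beat the exponent $1/(s-1)$? For $s=2$, the best exponent lies between $2/3$ and $1$.
2. What is the right power of $\ln k$ for Bernoulli masks?
3. Does Theorem 4.2 persist when both fractions of every separation are available, as in the chemistry data of [15]? Condition (4.4) fails in that setting.

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4, 1976.

[2] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.

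[3] B. A. Berendsohn and L. Kozma. Geometric group testing. arXiv:2004.14632, 2020.

[4] P. J. Cameron, P. Frankl and W. M. Kantor. Intersecting families of finite sets and fixed-point-free 2-elements. *European J. Combin.* 10, 1989.

[5] F. Chang. Quantitative bounds for regular 3-wise intersecting families. arXiv:2608.20242, 2026.

[6] F. Chang, H. Liu and M. Liu. A sharp $p$-biased product bound for $r$-cross-intersecting families. arXiv:2606.15618, 2026.

[7] M. Cheraghchi, A. Karbasi, S. Mohajer and V. Saligrama. Graph-constrained group testing. *IEEE Trans. Inform. Theory* 58, 2012.

[8] A. G. D'yachkov and V. V. Rykov. Bounds on the length of disjunctive codes. *Problemy Peredachi Informatsii* 18(3), 1982.

[9] D. Ellis and B. Narayanan. On symmetric 3-wise intersecting families. *Proc. Amer. Math. Soc.* 145, 2017.

[10] Z. Füredi. On $r$-cover-free families. *J. Combin. Theory Ser. A* 73, 1996.

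[11] H. A. Inan, P. Kairouz and A. Özgür. Sparse combinatorial group testing. arXiv:1711.05403, 2017.

[12] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory* 10, 1964.

[13] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.

[14] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommun.* 19, 2008.

[15] P. Quint, S. Scott, N. V. Vinodchandran and B. Worley. Constrained group testing to predict binding response of candidate compounds. *Proc. SIAM International Conference on Data Mining*, 2016.

[16] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*, 2012.
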